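# Sharp Efficiency Bounds for Smoothing before Whitening in Time Series Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a partially linear model with stationary autoregressive errors, a common procedure first smooths a scalar covariate out of the data and then whitens the residuals. We ask what this order of operations can cost when the covariates form a stationary mixing series independent of the errors. The answer involves the constants $\Lambda_k=\{(1+\rho^{2k})/(1-\rho^{2k})\}^2$, where $\rho$ depends on the range of the error spectrum and is the absolute autoregressive coefficient for AR(1) errors. The asymptotic variance of the SCAD estimator of Li, Li and You (2014) is at most $\Lambda_1$ times the value stated for it, and at most $\Lambda_2$ times the Gaussian efficiency bound. Both constants are sharp. Fitting the correct autoregression, or deleting an irrelevant regressor, can itself inflate the variance by a factor arbitrarily close to $\Lambda_2$. Nevertheless, the estimator makes the best possible worst-case use of two smoothing passes. For linear estimating equations built from time-invariant filters and $k$ nested smoothing passes, the minimax variance ratio is exactly $\Lambda_k$, even if the filters are tuned to the covariate distribution. We give a feasible estimator attaining this ratio, and a closed-form estimator attaining the efficiency bound.

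*AMS 2000 classifications:* primary 62G20; secondary 62M10.

*Key words and phrases:* Partially linear; Autoregressive error; Kantorovich inequality; Chebyshev polynomial; Minimax efficiency.

## 1 Introduction

Partially linear models have been applied to time series since Engle *et al.* (1986) used them to relate electricity sales to temperature. With autoregressive errors, the model is

$$y_t=X_t^\top\beta+g(z_t)+\varepsilon_t,\qquad \varepsilon_t=\sum_{j=1}^q\gamma_j\varepsilon_{t-j}+\eta_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $X_t\in\mathbb R^p$, $z_t\in[0,1]$, and $g$ is an unknown smooth function. We call the process $\{(X_t,z_t)\}$ the *design*.

To estimate $\beta$ one must remove $g$, and one would also like to remove the serial correlation. Robinson (1988) and Speckman (1988) remove $g$ by smoothing on $z_t$. Li, Li and You (2014) follow this step with an autoregressive filter, and select regressors and lags by the SCAD penalty of Fan and Li (2001). Smoothing and filtering do not commute, however. The fact is harmless for a serially independent design, such as the one in their simulations, but covariates like temperature and prices are themselves time series.

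Related difficulties are known elsewhere. For clustered data, Lin and Carroll (2001) showed that a profile-kernel estimator using the true covariance is generally inefficient and needs undersmoothing; see also Hu, Wang and Carroll (2004). Wang, Carroll and Lin (2005) constructed an efficient estimator for such data. Linton and Mammen (2008) whitened a nonparametric time series regression by solving an integral equation. In linear models, Fiebig, Bartels and Krämer (1996) studied when generalized least squares is unaffected by first partialling out regressors. The worst-case cost of *ignoring* correlation is classical and comes from the Kantorovich inequality (Watson, 1955; Bloomfield and Watson, 1975). We know of no sharp bound on the cost of *modelling the correlation correctly, but after smoothing*, or on how quickly further smoothing can remove that cost.

This paper gives both, for stationary mixing designs independent of the errors. Put

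$$a(\omega)=\Big|1-\sum_j\gamma_je^{\mathrm ij\omega}\Big|^2,\quad m=\min a,\quad M=\max a,$$

$$\rho=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m},\qquad \Lambda_k=\Big(\frac{1+\rho^{2k}}{1-\rho^{2k}}\Big)^2.\tag{1.2}$$

Here $\Lambda_1=(m+M)^2/(4mM)$ is the Kantorovich constant, and $\Lambda_2=(1+\Lambda_1)^2/(4\Lambda_1)$ is its iterate. We show that the worst-case variance ratio of smoothing before whitening is exactly $\Lambda_2$. Along the way we correct the limit law in Theorem 3 of Li, Li and You (2014), which requires an additional orthogonality condition.

Our main result is that $\Lambda_k$ is the exact minimax variance ratio for linear estimating equations with $k$ nested smoothing passes. The upper bound uses Chebyshev iteration (Golub and Varga, 1961). The lower bound borrows the weights that make the Chebyshev bound sharp for conjugate gradients (Greenbaum, 1979), and the reduction of two projections to $2\times2$ blocks (Halmos, 1969). Its new ingredient is a single mixing design on which arbitrary filters, inserted anywhere between the passes, give no more freedom than one polynomial of degree $k-1$.

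Section 2 introduces the estimators. Section 3 gives the limit law and the sharp comparisons, and Section 4 gives the minimax theorem. Feasible estimators are in Section 5, numerical illustrations in Section 6, and closing remarks in Section 7. All proofs are in the Appendix.

## 2 Profile Least Squares and Its Instruments

Let $\mathbf Y,\mathbf X,\mathbf G,\boldsymbol\varepsilon$ stack $y_t,X_t^\top,g(z_t),\varepsilon_t$. Let $S$ be the $n\times n$ local linear smoother on $z_1,\dots,z_n$, with kernel $K$ and bandwidth $h$. Put $R=I-S$, $\mathbf X^*=R\mathbf X$ and $\mathbf Y^*=R\mathbf Y$. Li, Li and You (2014) estimate $\theta=(\beta,\gamma)$ by a local minimizer of

$$L_n(\beta,\gamma)+n\sum_i p_{\lambda_1}(|\beta_i|)+n\sum_j p_{\lambda_2}(|\gamma_j|),\tag{2.1}$$

where

$$L_n(\beta,\gamma)=\sum_{t=q+1}^n\Big\{y_t^*-X_t^{*\top}\beta-\sum_j\gamma_j(y^*_{t-j}-X_{t-j}^{*\top}\beta)\Big\}^2 .$$

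The SCAD penalty $p_\lambda(x)$ equals $\lambda x$ on $[0,\lambda]$ and is constant beyond a fixed multiple of $\lambda$.

We next describe the population versions of these operations, under the assumptions of Section 3. Let $\mathcal H$ be the space of square integrable functions of the whole design, and let $\mathcal L$ be its unitary lag operator. Write $\xi_t=\mathcal L^{-t}\xi$ and $\langle\xi,\zeta\rangle=E\xi\zeta^\top$. Operators act on vectors coordinatewise, and matrix inequalities refer to the positive semidefinite order.

A *filter* is an operator $F=\sum_{j\in\mathbb Z}F_j\mathcal L^j$ with real, absolutely summable coefficients. With $\gamma(x)=1-\sum_j\gamma_jx^j$, define

$$P=E(\cdot\mid z_0),\quad Q=I-P,\quad A=\gamma(\mathcal L^{-1})\gamma(\mathcal L),\quad U=QX_0,\quad B=\langle U,AU\rangle .$$

Both $A$ and $A^{-1}$ are filters, and $m\le A\le M$. On $\mathcal H_0=Q\mathcal H$, put

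$$W=QAQ,\qquad C=QA^{-1}Q .$$

An *instrument* is a vector $w\in\mathcal H^p$ such that $Pw=0$ and $\langle w,U\rangle$ is nonsingular. The estimating equation $\sum_tw_t(y_t-X_t^\top\beta-g(z_t))=0$ gives the asymptotic variance

$$V(w)=\sigma^2\langle w,U\rangle^{-1}\langle w,A^{-1}w\rangle\langle U,w\rangle^{-1},\qquad\sigma^2=E\eta_t^2 .$$

We shall compare four matrices:

$$V_1=V(U),\qquad V_2=V(WU),\qquad V_{\rm nom}=\sigma^2B^{-1},\qquad V_*=\sigma^2\langle U,C^{-1}U\rangle^{-1}.$$

The first belongs to the Robinson–Speckman estimator, which ignores the correlation. The second turns out to belong to (2.1). The third is the variance stated for (2.1) by Li, Li and You (2014). The fourth is the minimum of $V(w)$ over all instruments (Lemma 3).

For Gaussian innovations, the score for $\beta$ is $\sigma^{-2}\eta_t\gamma(\mathcal L)X_t$, and the score for a perturbation $\varphi$ of $g$ is $\sigma^{-2}\eta_t\gamma(\mathcal L)\varphi(z_t)$. The scores for $\gamma$ and $\sigma^2$ are orthogonal to both. Lemma 3(a) therefore identifies $V_*^{-1}$ as the efficient information.

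## 3 Asymptotic Normality and Efficiency of the SCAD Estimator

The dimensions $p$ and $q$ are fixed, and we make the following assumptions.

**Assumption 1.** The $\eta_t$ are i.i.d. and independent of the design, with mean zero, variance $\sigma^2>0$ and finite fourth moment. The polynomial $\gamma(x)$ is nonconstant and has no zero in $|x|\le1$, and $\{\varepsilon_t\}$ is stationary.

**Assumption 2.** The design is strictly stationary and strongly mixing, with summable mixing coefficients. Moreover, $E|X_0|^2<\infty$ and $\langle U,U\rangle$ is positive definite.

**Assumption 3.** The density $f_Z$ of $z_0$ is Lipschitz and bounded away from zero on $[0,1]$.

**Assumption 4.** The function $g$ is twice continuously differentiable on $[0,1]$.

**Assumption 5.** The kernel is a symmetric Lipschitz density vanishing outside $[-1,1]$. The bandwidth satisfies $h\to0$ and $nh^3\to\infty$.

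**Remark 1.** *We call a design* admissible *if it satisfies Assumptions 2 and 3. The designs in our lower bounds are bounded and geometrically mixing. They have uniform $z_t$, uniformly bounded densities of $(z_0,z_t)$ for $t\ne0$, and infinitely differentiable $E(X_0\mid z_0=z)$. Thus they also meet the design conditions of Li, Li and You (2014).*

Let $r_n=n^{-1/2}+h^2$, $\lambda_{\min}=\min(\lambda_1,\lambda_2)$, $\mu_2=\int u^2K(u)\,du$, and

$$\kappa=E(AU\mid z_0).$$

**Theorem 1.** *Suppose that Assumptions 1–5 hold, $\lambda_1,\lambda_2\to0$ and $\lambda_{\min}/r_n\to\infty$. With probability tending to one, (2.1) has a local minimizer $\hat\theta=\theta+O_p(r_n)$ with the same zero coordinates as $\theta$. Any sequence of local minimizers with error $o_p(\lambda_{\min})$ equals $\hat\theta$ with probability tending to one.*

*Restrict $\beta$, $U$, $B$ and $\kappa$ to the regressors with nonzero coefficients. Then*

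$$\hat\beta-\beta=B^{-1}\Big\{\frac1n\sum_t(WU)_t\varepsilon_t-\frac{\mu_2h^2}2E[\kappa g''(z_0)]\Big\}+o_p(r_n).\tag{3.1}$$

*If $\sqrt nh^2\to h_0<\infty$, then $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean $-\tfrac12h_0\mu_2B^{-1}E[\kappa g''(z_0)]$ and variance*

$$V_2=V_{\rm nom}+\sigma^2B^{-1}\langle\kappa,A^{-1}\kappa\rangle B^{-1}.\tag{3.2}$$

*The unpenalized criterion $L_n$ has a local minimizer with the same expansion and limit law, all regressors being retained.*

Hence the nominal variance is correct if and only if $\kappa=0$. If $E[\kappa g''(z_0)]\ne0$ and $nh^4\to\infty$, as in Assumption 8 of Li, Li and You (2014), the estimator is not even $\sqrt n$-consistent. This is the time series counterpart of the finding of Lin and Carroll (2001). The next theorem determines how large the loss in variance can be.

**Theorem 2.** *Under Assumption 1, the following hold for every admissible design.*

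*(i) $V_{\rm nom}\le V_*\le V_2\le\Lambda_1V_{\rm nom}$.*

*(ii) $V_2\le\Lambda_2V_*\le\Lambda_2V_1$.*

*(iii) Let $V_2^{\rm sel}$ be $V_2$ after irrelevant regressors are deleted, and let $V_2^{\rm full}$ be the corresponding block of $V_2$ before deletion. Then $V_2^{\rm sel}\le\Lambda_2V_2^{\rm full}$.*

*The constants are sharp for every $\gamma$ satisfying Assumption 1. Over admissible designs with one regressor,*

$$\sup\frac{V_2}{V_{\rm nom}}=\Lambda_1,\qquad \sup\frac{V_2}{V_*}=\sup\frac{V_2}{V_1}=\Lambda_2 .$$

*With one relevant and one irrelevant regressor, $\sup V_2^{\rm sel}/V_2^{\rm full}=\Lambda_2$.*

Theorem 2 shows that each of two correct modelling decisions can do harm. The worst case for whitening is approached by designs in which ignoring the correlation is almost fully efficient. Likewise, knowing which coefficients vanish can increase the variance of the others.

## 4 Minimax Estimation with $k$ Smoothing Passes

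One might try to do better by whitening first, by using another filter, or by alternating smoothing and filtering several times. We treat these possibilities together.

A *scheme of depth $k$* is a finite sum $\Omega$ of products

$$F^{(j)}PF^{(j-1)}\cdots PF^{(0)},\qquad 0\le j\le k,\tag{4.1}$$

where the $F^{(l)}$ are arbitrary filters. Let $\mathcal W_k$ be the set of instruments of the form $\Omega X_0$. For example, $U=QX_0\in\mathcal W_1$ and $WU=QAQX_0\in\mathcal W_2$.

A sample version $\Omega_n$ replaces each $P$ by $S$ or $S^\top$, and each filter by its Toeplitz matrix. Put $w=\Omega X_0$ and suppose that $\langle w,X_0\rangle$ is nonsingular. By Lemma 1, the solution of $(\Omega_n\mathbf X)^\top(\mathbf Y-\mathbf X\beta)=0$ converges to $\beta+\langle w,X_0\rangle^{-1}E[wg(z_0)]$. It is therefore consistent for all $g$ exactly when $Pw=0$. In that case $n$ times its conditional variance, given the design, tends to $V(w)$.

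Let $T_k$ be the Chebyshev polynomial of degree $k$. Define a polynomial $p_k$ of degree $k-1$ by

$$1-xp_k(x)=\frac1{\tau_k}T_k\Big(\frac{M+m-2mMx}{M-m}\Big),\qquad \tau_k=T_k\Big(\frac{M+m}{M-m}\Big)=\frac{\rho^k+\rho^{-k}}2 .\tag{4.2}$$

**Theorem 3.** *Suppose that Assumption 1 holds, and let $k\ge1$.*

*(i) For every admissible design, $w^{(k)}=p_k(C)U$ belongs to $\mathcal W_k$ and satisfies $V(w^{(k)})\le\Lambda_kV_*$.*

*(ii) For every $\delta>0$, there is an admissible design with one regressor such that $V(w)\ge(\Lambda_k-\delta)V_*$ for all $w\in\mathcal W_k$.*

*Consequently, over admissible designs with one regressor,*

$$\sup_{\rm design}\ \inf_{w\in\mathcal W_k}\frac{V(w)}{V_*}=\Lambda_k .$$

The scheme in (i) depends only on $\gamma$, whereas the competitors in (ii) may use the entire law of the design. By Theorem 2(ii), the estimator of Li, Li and You (2014) is thus minimax in variance at depth two. Since $\Lambda_k=\coth^2\{k\log(1/\rho)\}$, a variance ratio of at most $1+\delta$ can be guaranteed at depth $k$ if and only if

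$$k\ge\frac{\operatorname{arsinh}(\delta^{-1/2})}{\log(1/\rho)} .$$

## 5 Computational Algorithm

Start with consistent estimators $\hat\gamma$ and $\hat\sigma^2$, and with the regressors selected by (2.1) if selection is wanted. Let $\Gamma(\gamma)$ be the $n\times n$ covariance matrix of the autoregression with unit innovation variance, and write $\hat\Gamma=\Gamma(\hat\gamma)$.

Evaluate $m$, $M$, $\tau_j$ and $b=2mM/(M-m)$ at $\hat\gamma$. Set $H_0=0$ and $H_1=b\mathbf X^*/\tau_1$, and iterate

$$\tau_{j+1}H_{j+1}=2\tau_j\{\tau_1H_j+b(\mathbf X^*-R\hat\Gamma H_j)\}-\tau_{j-1}H_{j-1}.$$

Each step smooths once, and the Chebyshev recurrence gives $H_k=\hat p_k(R\hat\Gamma)\mathbf X^*$. If solving an $n\times n$ system is acceptable, one can instead use

$$H_\infty=(R\hat\Gamma R^\top+SS^\top)^{-1}\mathbf X^*.$$

This is a regularized version of weighting by a generalized inverse after projecting out a nuisance parameter; see Schneeweiss (2014) for the linear model. In either case, put $\hat\beta_k=(H_k^\top\mathbf X^*)^{-1}H_k^\top\mathbf Y^*$.

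**Theorem 4.** *Suppose that Assumptions 1–5 hold, $h=O(n^{-1/4})$, and $\hat\gamma,\hat\sigma^2$ are consistent. For fixed $k\ge1$,*

$$\sqrt n(\hat\beta_k-\beta)\xrightarrow{\mathcal D}N(0,V(w^{(k)})),\qquad \sqrt n(\hat\beta_\infty-\beta)\xrightarrow{\mathcal D}N(0,V_*).$$

*With $H=H_k$ or $H=H_\infty$, the asymptotic variance is consistently estimated by*

$$n\hat\sigma^2(H^\top\mathbf X^*)^{-1}H^\top R\hat\Gamma R^\top H(\mathbf X^{*\top}H)^{-1}.\tag{5.1}$$

*Let $D(\gamma)$ be the $(n-q)\times n$ matrix of the filter $\gamma(\mathcal L)$. With $H=D(\hat\gamma)^\top D(\hat\gamma)\mathbf X^*$, formula (5.1) consistently estimates $V_2$.*

The last statement supplies corrected standard errors for (2.1).

## 6 Numerical Illustrations

The numbers in this section come from exact formulas. First let the $z_t$ be i.i.d. uniform, let $X_t=\sqrt2\cos(2\pi z_{t-1})$, and let the errors be AR(1). The model then has a nonparametric effect of the current covariate and a parametric effect of its lag. Direct calculation gives

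$$B=1+\gamma_1^2,\qquad \kappa=-\gamma_1\sqrt2\cos(2\pi z_0),\qquad \frac{V_2}{V_{\rm nom}}=1+\frac{\gamma_1^2}{1-\gamma_1^4}.$$

At $\gamma_1=0.9$ the ratio is 3.36. For $g(z)=3\cos(2\pi z)$ we also have $E[\kappa g''(z_0)]=6\sqrt2\pi^2\gamma_1\neq0$, so the bias in (3.1) is present.

Table 1 gives the worst-case constants for AR(1) errors, where $\rho=|\gamma_1|$.

Table 1: Minimax variance ratios.

| $\rho$ | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_3$ | $\Lambda_4$ |
|---|---|---|---|---|
| 0.3 | 1.435 | 1.033 | 1.003 | 1.000 |
| 0.5655 | 3.765 | 1.508 | 1.140 | 1.043 |
| 0.9 | 90.75 | 23.19 | 10.68 | 6.31 |

The middle row uses the coefficient that Li, Li and You (2014) fitted to electricity data. At that value, a nominal 95% interval can have limiting coverage of about 69%, even with undersmoothing. This is a worst case over designs; the loss for those particular data would have to be estimated from (5.1).

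## 7 Concluding Remarks

One sequence of constants governs the interaction of smoothing and whitening in model (1.1). Smoothing before whitening replaces $\rho$ by $\rho^2$ in the classical worst-case loss. With $k$ nested passes, $\rho$ can be replaced by $\rho^k$ and by nothing smaller.

The lower bound concerns the linear schemes (4.1) with $k$ fixed. It does not restrict estimators such as $\hat\beta_\infty$, which invert a matrix involving the smoother. Multivariate $z_t$, and dimensions $p$ and $q$ that grow with $n$, would require a different treatment of the smoothing bias.

## Appendix: Proofs

Write $\|v\|_n^2=n^{-1}\sum_t|v_t|^2$. For $\xi\in\mathcal H$, the notation $v\simeq\xi$ means that $n^{-1}\sum_t|v_t-\xi_t|^2\to0$ in probability. It applies to matrices column by column. By the ergodic theorem, $v\simeq\xi$ and $v'\simeq\zeta$ imply $n^{-1}v^\top v'\to\langle\xi,\zeta\rangle$. The letter $c$ denotes a generic positive constant.

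### A.1 Two lemmas on the smoother

**Lemma 1.** *Under Assumptions 2–5, the following hold.*

*(a) With probability tending to one, $|S_{ts}|\le c/(nh)$ and all absolute row and column sums of $S$ are at most $c$. Hence $\|S\|\le c$, and the Frobenius norm satisfies $\|S\|_F^2\le c^2/h$.*

*(b) If $v\simeq\xi$, then $Sv\simeq P\xi$ and $S^\top v\simeq P\xi$. The Toeplitz matrix of a filter $F$ maps $v$ to a vector $\simeq F\xi$.*

*(c) $h^{-2}R\mathbf G\simeq-\mu_2g''(z_0)/2$.*

*Proof.* Let $\xi$ be a bounded function of finitely many design variables, and put

$$\Delta(x)=n^{-1}\sum_t\xi_t1\{z_t\le x\}-E[\xi1\{z_0\le x\}].$$

The covariance inequality for bounded mixing variables gives $E\Delta(x)^2\le c/n$. On a grid of mesh $\delta h$, the probability that $\max|\Delta|>\delta h$ is therefore at most $c/(\delta^3nh^3)$. If $\xi\ge0$, both terms of $\Delta$ are monotone and the second is Lipschitz, so $\sup|\Delta|=o_p(h)$. Splitting $\xi$ into positive and negative parts removes the sign restriction.

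Put $K_j(u)=u^jK(u)$. Integration by parts now gives

$$\sup_z\Big|\frac1{nh}\sum_tK_j\Big(\frac{z_t-z}h\Big)\xi_t-\frac1hE\Big[K_j\Big(\frac{z_0-z}h\Big)\xi\Big]\Big|=o_p(1).\tag{A.1}$$

Let $s_j(z)$ be the normalized sum in (A.1) when $\xi=1$. With $u_{ts}=(z_s-z_t)/h$,

$$S_{ts}=\frac{K(u_{ts})}{nh}\,\frac{s_2(z_t)-s_1(z_t)u_{ts}}{s_0(z_t)s_2(z_t)-s_1(z_t)^2}.$$

Uniformly in $z\in[0,1]$, we have $s_j(z)=f_Z(z)\int_{-z/h}^{(1-z)/h}K_j+o_p(1)$. The range of integration contains $[0,1]$ or $[-1,0]$, so the denominator stays away from zero. By the bound on $\Delta$, every interval of length $2h$ contains at most $cnh$ of the $z_t$, with probability tending to one. This proves (a).

Uniformly over $t$ with $z_t\in[2h,1-2h]$, both $S_{ts}$ and $S_{st}$ equal $(nh)^{-1}K(u_{ts})\{1/f_Z(z_t)+o_p(1)\}$. The remaining $t$ form a fraction $O_p(h)$ of the sample. Thus (A.1) and (a) prove the first two claims of (b) for two kinds of $\xi$: bounded functions of finitely many design variables with $P\xi=0$, and continuous functions of $z_0$. Sums of these are dense in $\mathcal H$. The bound on $\|S\|$ and stationarity extend the claims to all $\xi$. The claim for filters is immediate for finitely many lags and follows in general by truncation.

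Finally, $S$ reproduces linear functions. By Taylor's formula, $(R\mathbf G)_t=-\mu_2h^2g''(z_t)/2+o_p(h^2)$ uniformly over the interior $t$, and $(R\mathbf G)_t=O_p(h^2)$ uniformly over the others. This proves (c). ∎

**Lemma 2.** *Suppose that Assumptions 1–5 hold. Let $H(\vartheta)$ be an $n\times p$ function of the design, smooth in a finite-dimensional parameter $\vartheta$ on a fixed ball centred at $\vartheta_0$. Suppose that $H$ and each of its derivatives have $\|\cdot\|_n$-norm $O_p(1)$, uniformly on the ball. Suppose also that $H(\vartheta_0)\simeq\xi$, that $\langle\xi,U\rangle$ is nonsingular, and that $\hat\vartheta\to\vartheta_0$ in probability. Then $\tilde\beta=\{H(\hat\vartheta)^\top\mathbf X^*\}^{-1}H(\hat\vartheta)^\top\mathbf Y^*$ satisfies*

$$\tilde\beta-\beta=\langle\xi,U\rangle^{-1}\Big\{\frac1n\sum_t(Q\xi)_t\varepsilon_t-\frac{\mu_2h^2}2E[\xi g''(z_0)]\Big\}+o_p(r_n).$$

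*Moreover, $n^{-1/2}\sum_tw_t\varepsilon_t\xrightarrow{\mathcal D}N(0,\sigma^2\langle w,A^{-1}w\rangle)$ for every $w\in\mathcal H^p$.*

*Proof.* We have $\mathbf Y^*=\mathbf X^*\beta+R\mathbf G+R\boldsymbol\varepsilon$, $\mathbf X^*\simeq U$ and $H(\hat\vartheta)\simeq\xi$. Lemma 1(c) handles the term $R\mathbf G$.

Put $Z(\vartheta)=n^{-1/2}H(\vartheta)^\top R\boldsymbol\varepsilon$, and note that $\operatorname{Cov}(\boldsymbol\varepsilon)\le(\sigma^2/m)I$. Given the design, the expected integral over the ball of the square of any derivative of $Z$ is therefore $O_p(1)$. Sobolev's embedding theorem gives $\sup|\nabla Z|=O_p(1)$, so $Z(\hat\vartheta)=Z(\vartheta_0)+o_p(1)$. Since $R^\top H(\vartheta_0)\simeq Q\xi$, the same covariance bound gives $Z(\vartheta_0)=n^{-1/2}\sum_t(Q\xi)_t\varepsilon_t+o_p(1)$. The expansion follows.

For the last claim, write $\varepsilon_t=\sum_{j\ge0}\psi_j\eta_{t-j}$ and $\tilde w_t=\sum_j\psi_jw_{t+j}$. The difference $\sum_{t=1}^n(w_t\varepsilon_t-\tilde w_t\eta_t)$ has $L^2$ norm at most $c\sum_j|\psi_j|\sqrt j<\infty$. The variables $\tilde w_t\eta_t$ are stationary ergodic martingale differences for the filtration generated by the whole design and the innovations up to time $t$. Their variance is $\sigma^2\langle w,A^{-1}w\rangle$. The central limit theorem for square integrable sequences of this kind (Billingsley, 1961) completes the proof. ∎

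### A.2 Proof of Theorem 1

Put $e=\mathbf Y^*-\mathbf X^*\beta=\boldsymbol\varepsilon+R\mathbf G-S\boldsymbol\varepsilon$. For $0\le i,j\le q$, we claim that

$$\frac1n\sum_{t>q}X^*_{t-i}e_{t-j}=O_p(r_n),\qquad \frac1n\sum_{t>q}e_{t-i}e_{t-j}=E\varepsilon_{-i}\varepsilon_{-j}+O_p(r_n).\tag{A.2}$$

Terms containing $R\mathbf G$ are $O_p(h^2)$. Conditioning on the design then gives the first claim.

For the second claim, the sample autocovariances of $\varepsilon_t$ are $\sqrt n$-consistent, and $\|S\boldsymbol\varepsilon\|_n^2=O_p(1/(nh))$. The remaining terms have the form $n^{-1}\sum_t\varepsilon_{t-i}(S\boldsymbol\varepsilon)_{t-j}$. Their conditional means are $O(1/(nh))$, by Lemma 1(a) and summability of the autocovariances. Their conditional variances are $O(\|S\|_F^2/n^2)$, because the variance of a quadratic form in the $\eta_t$ is at most a constant times its squared Frobenius norm. This proves (A.2).

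The function $L_n/n$ is a polynomial of degree four in the parameters. By (A.2) and $\mathbf X^*\simeq U$, its coefficients converge in probability. Its gradient at $\theta$ is $O_p(r_n)$, and its Hessian at $\theta$ tends to the positive definite matrix

$$2\operatorname{diag}\{B,(E\varepsilon_{-i}\varepsilon_{-j})_{i,j=1}^q\}.$$

With probability tending to one, its Hessian therefore lies between $c^{-1}I$ and $cI$ on a fixed ball around $\theta$. Let $\hat\theta$ minimize $L_n$ on this ball, with the truly zero coordinates held at zero. Then $\hat\theta-\theta=O_p(r_n)$.

Within distance $o_p(\lambda_{\min})$ of $\theta$, the gradient of $L_n/n$ is $o_p(\lambda_{\min})$. In the same region, the penalty is constant in each truly nonzero coordinate, and is $\lambda_1$ or $\lambda_2$ times the absolute value of each other coordinate. Hence $\hat\theta$ is a local minimizer of (2.1).

Conversely, a local minimizer in this region must vanish in every truly zero coordinate, since otherwise the corresponding partial derivative could not be zero. It is then stationary for $L_n$ in the other coordinates, and equals $\hat\theta$ by strict convexity.

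The normal equations for the retained regressors are those of Lemma 2 with $H(\gamma)=D(\gamma)^\top D(\gamma)\mathbf X^*$. At the true $\gamma$, the banded matrix $D^\top D$ differs from the Toeplitz matrix of $A$ only in its first and last $q$ rows. Thus $\xi=AU$, which gives (3.1) and asymptotic normality with variance $V(WU)$.

Finally, $WU=AU-\kappa$ and $\langle U,\kappa\rangle=0$. Therefore

$$\langle WU,A^{-1}WU\rangle=B+\langle\kappa,A^{-1}\kappa\rangle,$$

which is (3.2). For the unpenalized estimator, minimize over the whole ball instead. ∎

### A.3 Operator inequalities

Part (b) below is the matrix Kantorovich inequality (Marshall and Olkin, 1990), and part (c) is a standard form of the same inequality. We include the short proofs.

**Lemma 3.** *(a) For $u\in\mathcal H_0$,*

$$\langle u,C^{-1}u\rangle=\min_{\varphi\in P\mathcal H}\langle u-\varphi,A(u-\varphi)\rangle .$$

*Every instrument satisfies $V(w)\ge V_*$, with equality at $w=C^{-1}U$.*

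*(b) $C^{-1}\le W\le\Lambda_1C^{-1}$ on $\mathcal H_0$.*

*(c) Let $\Omega$ be self-adjoint on $\mathcal H_0$, and suppose that $J=C^{1/2}\Omega C^{1/2}$ has spectrum in $[l_1,l_2]\subset(0,\infty)$. Then $\Omega U$ is an instrument, and $V(\Omega U)\le\{(l_1+l_2)^2/(4l_1l_2)\}V_*$.*

*Proof.* (a) Put $w=C^{-1}u$. Then $A^{-1}w=u-\varphi$ for some $\varphi\in P\mathcal H$. The vector $A(u-\varphi)=w$ is orthogonal to $P\mathcal H$, so this $\varphi$ is the minimizer and the minimum is $\langle u,w\rangle$. The second assertion is the matrix Cauchy–Schwarz inequality for $C^{1/2}w$ and $C^{-1/2}U$.

(b) Taking $\varphi=0$ in (a) gives the first inequality. Compressing $A+mMA^{-1}\le m+M$ to $\mathcal H_0$ gives $W\le m+M-mMC$. The second inequality follows because $x(m+M-mMx)\le\Lambda_1$ for all $x$.

(c) Put $Z=C^{-1/2}U$. After a linear change of regressors we may assume $\langle Z,Z\rangle=I$, so that $V_*=\sigma^2I$. Let $J_0=\langle Z,JZ\rangle\ge l_1I$. Since $J^2\le(l_1+l_2)J-l_1l_2$,

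$$\sigma^{-2}V(\Omega U)=J_0^{-1}\langle Z,J^2Z\rangle J_0^{-1}\le(l_1+l_2)J_0^{-1}-l_1l_2J_0^{-2}\le\frac{(l_1+l_2)^2}{4l_1l_2}I .\qquad∎$$

### A.4 A family of designs

Fix $N\ge1$ and $r\in(0,1)$. For each *label* $\ell\in\{0,\dots,N-1\}$, choose $\pi_\ell\in(0,1)$ and frequencies $\omega_{\ell0},\omega_{\ell1}$.

Consider a state $(\ell,s,d,\Theta)$ with the following reference law. The label $\ell$ is uniform, and given $\ell$ the variable $s$ is Bernoulli$(\pi_\ell)$. Independently of these and of each other, $d$ is uniform on $\{-1,1\}$ and $\Theta$ is uniform on $[0,2\pi)$.

At each time, with probability $1-r$, redraw the state from the reference law. Otherwise keep $(\ell,s,d)$, and add $d\omega_{\ell s}$ and an independent noise to $\Theta$, modulo $2\pi$. The noise has density $(1-r^2)/\{2\pi(1-2r\cos x+r^2)\}$, which is bounded and symmetric, with mean cosine $r$.

The reference law is invariant, and the redraws make the stationary chain geometrically mixing. Set

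$$z_t=\frac{\ell_t+\Theta_t/(2\pi)}N .$$

Then $z_t$ is uniform, and its conditional density given any earlier state is bounded uniformly in the lag. We compute in the $L^2$ space of the chain. This space contains $\mathcal H$, and $\mathcal L$ and $P$ extend to it in the obvious way.

For a function $f(\ell,s)$, define

$$[f]=\sqrt2f(\ell_0,s_0)\sin\Theta_0,\qquad \Pi=E(\cdot\mid\ell_0,s_0,\Theta_0).$$

Then $\langle[f],[f']\rangle=E(ff')$, $P=P\Pi$ and $P[f]=[E(f\mid\ell)]$. For every filter $F$,

$$\Pi F[f]=[\bar Ff],\qquad\text{where}\quad \bar F(\ell,s)=\sum_jF_jr^{2|j|}\cos(j\omega_{\ell s}).\tag{A.3}$$

To see this, consider $j\ge0$ steps forward. Paths containing a redraw contribute zero, because the angle is then uniform and independent of the other variables involved. The remaining paths have probability $r^j$. Averaging $\sin\Theta_j$ over the noises and over $d$ on those paths gives $r^j\cos(j\omega_{\ell s})\sin\Theta_0$. The reversed chain has the same form with $-d$ in place of $d$, so the same calculation applies backward.

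### A.5 Proof of Theorem 2

Lemma 3(a) and (b) give $V_{\rm nom}\le V_*\le V_2$. Part (b) also gives $C\le\Lambda_1W^{-1}$, so $\langle WU,CWU\rangle\le\Lambda_1B$. This proves (i).

For (ii), apply Lemma 3(c) with $\Omega=W$ and $[l_1,l_2]=[1,\Lambda_1]$, and use $V_*\le V_1$.

The inverse of a principal block of a positive definite matrix is at most the corresponding block of its inverse. Hence

$$V_2^{\rm sel}\le\Lambda_2V_*^{\rm sel}\le\Lambda_2V_*^{\rm full}\le\Lambda_2V_2^{\rm full},$$

which is (iii).

For sharpness, use Section A.4 with $N=2$ and $\pi_0=\pi_1=1/2$. Put $\bar c=(m+M)/(2mM)$. By continuity of $a$, we can choose the frequencies so that

$$a(\omega_{00})=M,\qquad a(\omega_{01})=m,\qquad a(\omega_{10})=a(\omega_{11})=1/\bar c .$$

The variables $u_i=\sqrt8\,[1\{\ell=i\}(s-1/2)]$, $i=0,1$, are orthonormal and satisfy $Pu_i=0$.

Let $r\to1$. Expanding the squared norm and applying (A.3) to $A^{\pm1}$ and $A^{\pm2}$ shows that $A^{\pm1}[f]-[a(\omega_{\ell s})^{\pm1}f]\to0$ in $L^2$. Hence, up to errors tending to zero in $L^2$,

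$$Wu_0=(\Lambda_1/\bar c)u_0,\qquad Wu_1=u_1/\bar c,\qquad Cu_i=\bar cu_i .$$

For $X_0=u_0$, we obtain $V_2\to\sigma^2\bar c$ and $V_{\rm nom}\to\sigma^2\bar c/\Lambda_1$.

For $X_0=u_0+\sqrt{\Lambda_1}u_1$, we obtain

$$V_1\to\frac{\sigma^2\bar c}{1+\Lambda_1},\qquad V_2\to\frac{\sigma^2\bar c(1+\Lambda_1)}{4\Lambda_1}.$$

Thus $V_2/V_1\to\Lambda_2$, and (ii) then forces $V_2/V_*\to\Lambda_2$.

Finally, add to this last design the regressor $\sqrt{\Lambda_1}u_0-u_1$, with coefficient zero. Now $WU$ equals a fixed nonsingular matrix times $U$, up to a vanishing error. Multiplying an instrument by such a matrix does not change $V$, so the full variance matrix tends to $\sigma^2\bar c(1+\Lambda_1)^{-1}I$. Therefore $V_2^{\rm sel}/V_2^{\rm full}\to\Lambda_2$. ∎

### A.6 Proof of Theorem 3

For (i), note that $w^{(k)}=p_k(QA^{-1})QX_0$ has depth $k$. The spectrum of $C$ lies in $[1/M,1/m]$, so by (4.2) the spectrum of $Cp_k(C)$ lies in $[1-\tau_k^{-1},1+\tau_k^{-1}]$. Lemma 3(c) gives the factor $(1-\tau_k^{-2})^{-1}=\Lambda_k$.

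We prove (ii) in four steps.

*Step 1: the design.* Fix $1/M<c_-<c_+<1/m$, and put

$$\tau=T_k\Big(\frac{c_++c_-}{c_+-c_-}\Big),\qquad t(x)=\frac1\tau T_k\Big(\frac{c_++c_--2x}{c_+-c_-}\Big).$$

Let $c_-=c_0<\dots<c_k=c_+$ be the Chebyshev extreme points, so that $t_i:=t(c_i)=(-1)^i/\tau$. Put $v_i=\prod_{j\ne i}|c_i-c_j|^{-1}$. The $k$th divided difference of a polynomial of lower degree is zero, so

$$\sum_{i=0}^kv_it_i\chi(c_i)=0\quad\text{for every polynomial }\chi\text{ of degree at most }k-1.\tag{A.4}$$

Use Section A.4 with $N=2(k+1)$, writing the labels as pairs $(i,\varsigma)$ with $0\le i\le k$ and $\varsigma=\pm1$. Give all labels the same two frequencies, chosen so that $a(\omega_{\ell0})=M$ and $a(\omega_{\ell1})=m$. Each $\bar F$ then depends only on $s$.

Write $A_s=\bar A(s)$. As $r\to1$, we have $A_0\to M$ and $A_1\to m$. Fix $r$ so that $0<1/A_0<c_-<c_+<1/A_1$. Define the Bernoulli probability $\pi_i\in(0,1)$ of both labels $(i,\pm1)$, and a number $b_i>0$, by

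$$c_i=\frac{1-\pi_i}{A_1}+\frac{\pi_i}{A_0},\qquad b_i^2\pi_i(1-\pi_i)=(k+1)v_i .$$

These choices give

$$E\{b_i^2(s-\pi_i)^2/A_s\mid\ell\}=(k+1)v_ic_i .\tag{A.5}$$

For a constant $\nu>0$, take the regressor

$$X_0=[\varsigma b_i(s-\pi_i)+\nu].$$

Then $E(X_0\mid z_0)=\sqrt2\nu\sin(2\pi Nz_0)$ and $U=[\varsigma b_i(s-\pi_i)]$. The design is admissible.

*Step 2: the efficiency bound.* The functions $(s-\pi_i)/(c_iA_s)$ and $s-\pi_i$ both increase by one as $s$ goes from 0 to 1. Hence

$$u^*=[\varsigma b_i(s-\pi_i)/(c_iA_s)]$$

differs from $U$ by a function of $z_0$. By (A.3), $PAu^*=0$, so $u^*$ attains the minimum in Lemma 3(a). Using (A.3) and (A.5),

$$\sigma^2/V_*=\langle u^*,Au^*\rangle=\sum_iv_i/c_i .\tag{A.6}$$

*Step 3: the constraint imposed by depth $k$.* Repeated use of (A.3) gives, for $j\ge1$,

$$\Pi F^{(j)}P\cdots PF^{(0)}[f]=\Big[\bar F^{(j)}(s)\Big\{\prod_{l=1}^{j-1}E(\bar F^{(l)}\mid\ell)\Big\}E(\bar F^{(0)}f\mid\ell)\Big].$$

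For a scheme $\Omega$ of depth $k$, it follows that $\Pi\Omega[f]=[\Omega_if]$. Here $\Omega_i$ is a linear map on functions of $s$, applied at each label and depending on that label only through $\pi_i$.

Apply $\Omega_i$ to the function $f(s)=s$, and evaluate the result at $s=0$. A term of (4.1) with $j=0$ contributes zero. A term with $j\ge1$ contributes a constant times $\pi_i$ times a product of $j-1$ affine functions of $\pi_i$. Since $\pi_i$ is affine in $c_i$,

$$(\Omega_is)(0)=-\pi_i\chi(c_i)\tag{A.7}$$

for a single polynomial $\chi$ of degree at most $k-1$.

Now let $w=\Omega X_0\in\mathcal W_k$. Then

$$\Pi w=[\varsigma b_i\Omega_i(s-\pi_i)+\nu\Omega_i1].$$

The condition $Pw=0$ holds for both values of $\varsigma$. Thus $\Omega_i(s-\pi_i)$ and $\Omega_i1$ each have mean zero under Bernoulli$(\pi_i)$, and there are numbers $x_i,y_i$ with

$$\Omega_i(s-\pi_i)=x_i(s-\pi_i),\qquad \Omega_i1=y_i(s-\pi_i).$$

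It follows that $\Omega_is=(x_i+\pi_iy_i)(s-\pi_i)$. By (A.7), $x_i+\pi_iy_i=\chi(c_i)$. Then (A.4) yields

$$\sum_iv_it_i(x_i+\pi_iy_i)=0.\tag{A.8}$$

*Step 4: the variance.* We have $\Pi w=[f]$ with $f=(\varsigma b_ix_i+\nu y_i)(s-\pi_i)$. For $\xi=[f/A_s]$, both $\langle w,\xi\rangle$ and $\langle\xi,A\xi\rangle$ equal $E(f^2/A_s)$. The Cauchy–Schwarz inequality and (A.5) give

$$\langle w,A^{-1}w\rangle\ge E(f^2/A_s)=\sum_iv_ic_i\Big(x_i^2+\frac{\nu^2y_i^2}{b_i^2}\Big).$$

On the other hand, (A.8) gives

$$\langle w,U\rangle=\sum_iv_ix_i=\sum_iv_i(1-t_i)x_i-\sum_iv_it_i\pi_iy_i .$$

Apply the Cauchy–Schwarz inequality again, using $|t_i\pi_i|\le1$:

$$\langle w,U\rangle^2\le\langle w,A^{-1}w\rangle\sum_i\frac{v_i}{c_i}\Big\{(1-t_i)^2+\frac{b_i^2}{\nu^2}\Big\}.$$

Since $t(0)=1$, the function $\{1-t(x)\}/x$ is a polynomial of degree $k-1$. By (A.4), $\sum_iv_it_i(1-t_i)/c_i=0$. Therefore

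$$\sum_i\frac{v_i}{c_i}(1-t_i)^2=\sum_i\frac{v_i}{c_i}(1-t_i^2)=(1-\tau^{-2})\sum_i\frac{v_i}{c_i}.$$

Together with (A.6), this proves

$$\frac{V(w)}{V_*}\ge\frac1{1-\tau^{-2}+\nu^{-2}\max_ib_i^2}\qquad\text{for every }w\in\mathcal W_k .$$

Choose $c_-$ and $c_+$ close to $1/M$ and $1/m$, so that $\tau$ is close to $\tau_k$. Then choose $r$ as in Step 1, and finally take $\nu$ large. The right side then exceeds $\Lambda_k-\delta$. ∎

### A.7 Proof of Theorem 4

The matrix $\Gamma(\gamma)$ is Toeplitz with symbol $1/a(\omega)$. On a small ball around the true $\gamma$, it is bounded below by $cI$. It and each of its derivatives are also bounded there in operator norm, uniformly in $n$.

For finite $k$, let $\vartheta$ consist of $\gamma$ and the coefficients of $p_k$. These coefficients are continuous in $\gamma$ because $m<M$. By Lemma 1, the conditions of Lemma 2 hold with $\xi=w^{(k)}$.

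For $H_\infty$, put $\Xi(\gamma)=R\Gamma(\gamma)R^\top+SS^\top$. Since $R+S=I$,

$$x^\top\Xi x\ge c(|R^\top x|^2+|S^\top x|^2)\ge c|x|^2/2 .$$

With probability tending to one, the spectrum of $\Xi$ therefore lies in a fixed compact subinterval of $(0,\infty)$, and each derivative of $\Xi^{-1}$ is bounded. At the true $\gamma$, Lemma 1 shows that $v\simeq\xi\in\mathcal H_0$ implies $\Xi v\simeq C\xi$. Approximate $1/x$ uniformly by polynomials on a positive interval containing the spectra of both $\Xi$ and $C$. This gives $\Xi^{-1}\mathbf X^*\simeq C^{-1}U$, so Lemma 2 applies with $\xi=C^{-1}U$.

In both cases $P\xi=0$, so the bias term in Lemma 2 vanishes. Since $r_n=O(n^{-1/2})$, the two limit laws follow.

Finally, each of the three choices of $H$ in (5.1) satisfies $H\simeq\xi$, where $\xi$ is $w^{(k)}$, $C^{-1}U$ or $AU$. By Lemma 1, $R^\top H\simeq Q\xi$ and $\hat\Gamma R^\top H\simeq A^{-1}Q\xi$. Hence (5.1) converges in probability to $V(Q\xi)$. ∎
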